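\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\q}{\mathsf{q}}
\newcommand{\Fq}{\mathbb{F}_{\q}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\As}{\mathsf{A}}
\newcommand{\Bs}{\mathsf{B}}
\newcommand{\Ps}{\mathsf{P}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\ib}{\boldsymbol{i}}
\newcommand{\sv}{\boldsymbol{s}}
\newcommand{\cb}{\boldsymbol{c}}
\newcommand{\Rj}{\mathcal{R}_{\mathrm{joint}}}
\DeclareMathOperator{\Span}{span}

\begin{document}

\title{Simultaneous Decoding for Compute--Forward in Subquadratic Time with Channel-Independent Random Codes}
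\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $K$ users share a discrete memoryless multiple-access channel and that a receiver wants several $\Fq$-linear combinations of their codewords. Lim, Feng, Pastore, Nazer, and Gastpar established a rate region for this compute--forward problem using a simultaneous decoder that searches through exponentially many codeword tuples. Here, we attain their region in polynomial time. For fixed $K$, $\q$, and $\alpha>0$, we give random codes of length $n$ that are drawn, encoded, and decoded in $O(n^{9/5})$ arithmetic operations, after a polynomial-time setup at the receiver. They lose at most $n^{-1/5+\alpha}$ in each rate and have error probability $\exp(-n^{\Omega(1)})$. The exponents $9/5$ and $1/5$ do not depend on $K$ or $\q$, although the constants do. The encoders are chosen without knowledge of the channel or of the desired combinations. The key step is to let the receiver advance through different linear combinations with different lags, which are selected by maximizing an entropy potential.
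\end{abstract}

\section{Introduction}

K\"orner and Marton~\cite{KM} showed that separate encoders can gain from using the same linear code. Compute--forward~\cite{NG} carries this idea over to channel coding: when the users' codebooks share an algebraic structure, a receiver may recover linear combinations of codewords at rates that are too high for recovering the codewords. Nested linear codes with shaping extend the strategy to arbitrary discrete memoryless channels~\cite{PP}.

For $K$ users and any number of combinations, Lim, Feng, Pastore, Nazer, and Gastpar~\cite[Theorem~1]{LFPNG} derived a region $\Rj$ by analyzing a simultaneous joint typicality decoder. The region was later extended to continuous inputs~\cite{PLFNG}. For two users and one combination matched to the channel, it is the best possible for the random ensemble used~\cite{SLK}. All of these results rely on exhaustive search.

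Less is known about codes of low complexity. Sahebi and Pradhan~\cite{SP} applied polar codes~\cite{Arikan} to the computation of a single sum, and Sula et al.~\cite{Sula} designed LDPC codes for decoding combinations one after another. Two obstacles stand between such schemes and $\Rj$. First, if all users apply the same polar transform and the receiver advances through them in step, then the sum rate is conserved but other parts of the region can be lost~\cite{STY,AT,NT}. Second, a parity check helps to decode a combination only if the users in that combination share it. For ordinary multiple access, other decoding orders remove the first obstacle~\cite{Arikan12,MELK,WS}, but they give each user its own channel-dependent frozen set. We are not aware of a published scheme that approaches all of $\Rj$ at a cost polynomial in the inverse gap.

In this paper, we give such a scheme. For fixed $K$ and $\q$ and any $\mu>5$, a gap of $\epsilon$ is reached at block length $n=O(\epsilon^{-\mu})$ with $O(n^{9/5})$ arithmetic operations for encoding and decoding. The bounds are uniform over all channels, input distributions, and rates. The encoders depend on neither the channel nor the desired combinations, so one code serves any number of receivers. Our codes are drawn at random, and the hidden constants are very large.

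Several ingredients are borrowed. We arrange polar blocks in the staircase of Hassani and Urbanke~\cite{HU}. We use large random kernels, as in~\cite{FHMV,GRY,WD}, and we treat nearly polarized sources separately from the others, as in~\cite{BGNRS}. Shaping follows Honda and Yamamoto~\cite{HY}, and the comparison with an i.i.d.\ model follows~\cite{YAG}. Competing codewords are classified by the span of their differences, as in~\cite{Lalitha,LFPNG}. To these we add two results. Lemma~\ref{lem:polar} shows that polarization retains nearly the speed $N^{-1/2}$ when the components of a vector source are read with arbitrary relative lags. Lemma~\ref{lem:lags} shows that some choice of lags preserves all the inequalities needed for simultaneous decoding. Its proof is a potential argument, loosely in the spirit of those for spatial coupling~\cite{YJNP}.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:main} the results. Section~\ref{sec:proof} proves the main theorem, and Section~\ref{sec:disc} lists open questions. The corollaries and the two lemmas are proved in the appendices.

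We write $[N]=\{0,\ldots,N-1\}$ and $\Kc=\{1,\ldots,K\}$. Rates, entropies, and $\log$ are to base $\q$. The row span of a matrix $\As$ is $\Span(\As)$, and $\mathsf e_j$ is a standard basis vector. For a subspace $D$, the coset $v+D$ is called $v$ modulo $D$; for a matrix, this is applied to each row. An \emph{operation} is an arithmetic operation or comparison in $\Fq$ or $\mathbb R$, the evaluation of a logarithm, the drawing of a uniform random number, or a look-up in or draw from a single-letter distribution.

\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{LFPNG}. The channel is a discrete memoryless multiple-access channel $p(y|x_1,\ldots,x_K)$ with finite alphabets. Encoder $k$ maps a message to a pair $(u_k^n,x_k^n)\in\Fq^n\times\mathcal X_k^n$, where the map to $u_k^n$ is injective, and transmits $x_k^n$. Its rate is $1/n$ times the logarithm of the number of messages. Messages are independent and uniform. Given a matrix $\As$ over $\Fq$ with $K$ columns and at most $K$ rows, the receiver estimates $\sum_k a_ku_k^n$ for every row $(a_1,\ldots,a_K)$ of $\As$. We denote by $P_e$ the probability that some estimate is wrong.

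For random variables $U_1,\ldots,U_K\in\Fq$ and a subspace $\Bc\subseteq\Fq^K$, put
\[
W_\Bc=\Big(\sum_k b_kU_k\Big)_{b\in\Bc},\qquad
\Bc_S=\{b\in\Bc: b_k=0\text{ for }k\notin S\},\quad S\subseteq\Kc .
\]

Fix a pmf $\prod_kp(u_k)$ and symbol mappings $x_k(u_k)$. In this notation, a tuple $(R_1,\ldots,R_K)$ lies in the region $\Rj$ of~\cite[Theorem~1]{LFPNG} if there is a full-row-rank matrix $\Bs$, with $\Bc=\Span(\Bs)\supseteq\Span(\As)$, that has the following property. For every proper subspace $\Cc\subset\Bc$, some set of rows of $\Bs$ forms a matrix $\Bs'$ that spans a complement of $\Cc$ in $\Bc$ and satisfies
\begin{equation}\label{eq:old}
\sum_{k\in\Tc}\big(H(U_k)-R_k\big)>H(W_\Bc|Y,W_\Cc)
\end{equation}
whenever the columns of $\Bs'$ indexed by $\Tc$ form an invertible matrix.

\section{Main Results}\label{sec:main}

A \emph{design} consists of a finite time-sharing variable $Q$, variables $U_1,\ldots,U_K\in\Fq$ that are independent given $Q$, symbol mappings $X_k=x_k(U_k,Q)$, and a weight $\lambda_S\in[0,1]$ for each nonempty $S\subseteq\Kc$. The weight $\lambda_S$ will be the rate of the parity checks shared by the users in $S$. The rates of the design are
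\[
R_k=\max\Big\{0,\;H(U_k|Q)-\sum_{S\ni k}\lambda_S\Big\}.
\]
The design \emph{serves} a channel and a matrix $\As$ if, for some subspace $\Bc\supseteq\Span(\As)$,
\begin{equation}\label{eq:serve}
H(W_\Bc|Y,Q,W_\Cc)\le\sum_S\lambda_S\dim\frac{\Bc_S+\Cc}{\Cc}
\qquad\text{for all subspaces }\Cc\subseteq\Bc .
\end{equation}

\begin{theorem}[Polynomial-time compute--forward]\label{thm:main}
Fix $\q$, $K$, and $\alpha\in(0,1/5)$. There are constants $\beta,c,n_0>0$, depending only on these, such that the following holds. For every design and every $n\ge n_0$, there is a random choice of $K$ encoders of length $n$, made without reference to the channel or to $\As$, such that:
\begin{enumerate}
\item encoder $k$ has rate at least $R_k-n^{-1/5+\alpha}$;
\item for every channel and matrix $\As$ that the design serves, there is a decoder for which the average of $P_e$ over the choice of encoders is at most $\exp(-n^\beta)$;
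\item drawing the encoders, encoding, and decoding each take at most $c\,n^{9/5}$ operations.
\end{enumerate}
Besides the code and the channel law, the decoder needs only a basis of $\Bc$ and at most $K$ integers. A randomized algorithm finds these with a number of operations polynomial in $n$ and failure probability at most $e^{-n}$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The next corollary shows that the theorem covers the simultaneous-decoding region.

\begin{corollary}\label{cor:joint}
Fix a pmf $\prod_kp(u_k)$, symbol mappings, and rates $0\le R_k\le H(U_k)$. There is a design with these inputs and rates that serves every channel and matrix $\As$ for which $(R_1,\ldots,R_K)\in\Rj$. Hence, for every $\mu>5$, the codes of Theorem~\ref{thm:main} come within $\epsilon$ of these rates at block length $O(\epsilon^{-\mu})$.
\end{corollary}

The proof is in Appendix~\ref{app:joint}.

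\begin{remark}
The condition $R_k\le H(U_k)$ is automatic if column $k$ of $\Bs$ is nonzero: take $\Cc=\{b\in\Bc:b_k=0\}$ and $\Tc=\{k\}$ in~\eqref{eq:old}. If the column is zero, then $u_k^n$ does not enter the desired combinations. Such a user can transmit as if $R_k=0$ and use any injective map $u_k^n$.
\end{remark}

\begin{remark}
For $\Bc=\Fq^K$, the weights $\lambda_{\{k\}}=H(U_k|Q)-R_k$ give the whole multiple-access region of the input distribution, part of which $\Rj$ can miss~\cite[Fig.~2]{LFPNG}. Indeed, with $S=\{k:\mathsf e_k\notin\Cc\}$, inequality~\eqref{eq:serve} follows from $\sum_{k\in S}R_k\le I(U_S;Y|U_{\Kc\setminus S},Q)$.
\end{remark}

Since the encoders ignore the channel, one realization of them works for all receivers at once.

\begin{corollary}[One code for all receivers]\label{cor:univ}
Fix a design, finite input and output alphabets, and $\alpha,\beta,c$ as in Theorem~\ref{thm:main}. For all large $n$, there are fixed encoders of rates at least $R_k-2n^{-1/5+\alpha}$ such that every served channel on these alphabets, with every served $\As$, has a decoder with $P_e\le\exp(-n^\beta/2)$. Encoding and decoding take at most $c\,n^{9/5}$ operations.
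\end{corollary}

The proof is in Appendix~\ref{app:univ}.

\begin{example}
Let $\q=2$ and $K=3$, and let $\As$ have rows $(1,1,0)$ and $(0,1,1)$. The output is $Y=(\Theta,\sum_k\Theta_kX_k+Z)$, where $\Theta$ is uniform on the three nonzero vectors of $\Bc=\Span(\As)$ and $Z$ is independent binary noise with $\kappa=1-H(Z)>0$. Given any one message, the desired combinations determine the other two. By Fano's inequality, any two achievable rates sum to at most $\kappa$, so the sum rate is at most $3\kappa/2$.

With uniform $U_k=X_k$, the left side of~\eqref{eq:serve} is $2-\kappa$ for $\Cc=0$ and $1-2\kappa/3$ for each line $\Cc$. The single weight $\lambda_\Kc=1-\kappa/2$ therefore serves this channel, and Theorem~\ref{thm:main} attains the sum capacity $3\kappa/2$.

Sequential decoding~\cite[Theorem~2]{LFPNG} with the same inputs does not. If two combinations are decoded, the first limits two users to $\kappa/3$ each and the second limits the third user to $2\kappa/3$. If three are decoded, the sum rate is at most $\kappa$. Time sharing between these decoders thus gives at most $4\kappa/3$.
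\end{example}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Throughout this section, $n$ is large and implied constants depend only on $\q$, $K$, and $\alpha$. We first define the transform that all users apply.

Let $\ell$ be a large constant and $\ell_0=\lceil\sqrt\ell\,\rceil$. A \emph{kernel} is an invertible $G\in\Fq^{\ell\times\ell}$ such that
\begin{itemize}
\item[(K1)] any two columns of the submatrix formed by the first $\ell_0$ rows are linearly independent;
\item[(K2)] no standard basis vector lies in the span of the first $\ell-\ell_0$ rows.
\end{itemize}
A uniformly random matrix is invertible with probability above $1/4$, and it violates (K1) or (K2) with probability $O(\ell^2\q^{-\ell_0})$. For large $\ell$, it is therefore a kernel with probability at least $1/5$.

The \emph{random transform} $\Gamma$ of length $N=\ell^t$ is the identity if $t=0$. For $t\ge1$, it splits its input into $N/\ell$ groups of size $\ell$ and multiplies each group by its own independent, uniformly chosen kernel. It then draws one random transform $\Gamma'$ of length $N/\ell$. For each $i\in[\ell]$, it applies $\Gamma'$ to the vector of $i$-th kernel outputs and writes the result in positions $iN/\ell+[N/\ell]$. Thus $\Gamma$ is an invertible matrix, and $\Gamma$ and $\Gamma^{-1}$ can be applied in $O(N\log N)$ operations.

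A \emph{source} $\Ps$ of dimension $L$ is the pmf of a row vector $V\in\Fq^L$ together with finite side information $Y$. Let $\Vb\in\Fq^{N\times L}$ and $Y^N$ consist of $N$ independent copies. For $\sv\in[N]^L$, let $\Ps_{\sv}$ be the source with
\[
\text{vector }\big((\Gamma\Vb)_{s_j,j}\big)_{j=1}^L
\quad\text{and side information}\quad
Y^N,\ \Gamma,\ \big((\Gamma\Vb)_{s,j}\big)_{s<s_j,\,1\le j\le L}.
\]
If $s_j=i_jN/\ell+s_j'$ with $s'_j\in[N/\ell]$, then, since $\Gamma'$ is invertible,
\begin{equation}\label{eq:rec}
\Ps_{\sv}=(\Ps_{\ib})_{\sv'}
\end{equation}
up to a relabeling of the side information. Here $\Ps_{\ib}$ is formed with length $\ell$. Each posterior for $\Ps_{\ib}$ is obtained from $\ell$ posteriors for $\Ps$ in $O(1)$ operations, and the earlier kernel outputs that it requires are obtained by inverting $\Gamma'$. So~\eqref{eq:rec} computes the posterior for $\Ps_{\sv}$ in $O(N\log N)$ operations. A posterior given an event of probability zero is taken to be uniform.

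For a subspace $D\subseteq\Fq^L$, let $e(D)$ be the least error probability in estimating $V+D$ from $Y$. Let $d(D)=\|\Ps-\Ps^D\|_1$, where $\Ps^D(v,y)$ is the average of $\Ps(v',y)$ over $v'\in v+D$. Put
\[
\zeta(\Ps)=\min_D\max\{e(D),d(D)\}.
\]
If $\zeta$ is small, then $V$ is nearly uniform on a coset that is nearly determined by $Y$.

\begin{lemma}[Polarization with lags]\label{lem:polar}
There are $\ell$ and $\beta_0>0$, depending only on $\q,K,\alpha$, with the following property. For every source $\Ps$ of dimension $L\le K$, every $N=\ell^t$, and every $\ab\in\mathbb Z^L$, all but at most $N^{1/2+\alpha}$ values of $s\in[N]$ satisfy
\[
\zeta(\Ps_{s+\ab})\le\exp(-N^{\beta_0}),
\]
where $s+\ab=(s+a_j\bmod N)_{j=1}^L$.
\end{lemma}

The proof is in Appendix~\ref{app:lemmas}. Let $N$ be the largest power of $\ell$ not exceeding $n^{2/5}$, and set
\[
T=\lfloor n/N\rfloor,\qquad w=\lceil N^{1/2+2\alpha}\rceil,\qquad\delta=\exp(-N^{\beta_0}).
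\]
The first $TN$ channel uses are divided into blocks $m\in[T]$ of length $N$; the rest are unused. In block $m$, user $k$ has a column vector $\mathbf U_{k,m}\in\Fq^N$, and all users share a transform $\Gamma_m$. Entry $s$ of $\Gamma_m\mathbf U_{k,m}$ is assigned to \emph{layer} $m+s$. Let $\cb_{k,\tau}$ be the column vector of user $k$'s entries in layer $\tau$. For $N\le\tau<T$, it has $N$ entries, all from different blocks.

\medskip
\noindent\textbf{Codebook generation.}
Draw $Q^n$ i.i.d., and draw independent random transforms $\Gamma_m$. For each nonempty $S$ and each $N\le\tau<T$, draw an independent uniform matrix $\mathbf H_{S,\tau}$ with $N$ columns and $\lceil\lambda_SN\rceil$ rows, with $w$ extra rows if $S=\Kc$.

Let $\nu_k=\lfloor NR_k\rfloor-4w$. If $\nu_k\le0$, user $k$ is \emph{idle}: it has one message, and its vectors $\mathbf U_{k,m}$ are drawn from $p_{U_k|Q}$ as part of the code. For every other user and each $(K+1)N\le\tau<T$, form $\mathbf M_{k,\tau}$ by stacking the matrices $\mathbf H_{S,\tau}$ with $S\ni k$ and $\nu_k$ further uniform rows. This matrix has at most $NH(U_k|Q)-2w$ rows. Draw a uniform dither $\boldsymbol d_{k,\tau}$ with one entry per row.

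The random numbers used in the encoding rule below are also drawn now, so that each realized encoder is deterministic. Everything is redrawn unless all $\mathbf M_{k,\tau}$ have full row rank, an event of probability $1-O(n\q^{-w})$.\footnote{To bound the time in the worst case, one may replace redrawing by the use of any fixed code of the same rates with trivial encoders. This changes the average of $P_e$ by $O(n\q^{-w})$.}

\medskip
\noindent\textbf{Encoding.}
The message of a non-idle user consists of vectors $\boldsymbol m_{k,\tau}\in\Fq^{\nu_k}$ for $(K+1)N\le\tau\le T-KN$. Set $\boldsymbol m_{k,\tau}=0$ for larger $\tau$. The user generates its layers in increasing order. For each entry of the current layer, it computes the posterior given $Q^n$, the transform, and the earlier entries of the same block, under the i.i.d.\ law $p_{U_k|Q}$.

If $\tau<(K+1)N$ or $\tau\ge T$, every entry is sampled from its posterior. Otherwise, call an entry \emph{flat} if its posterior is within $\sqrt\delta$ of uniform in $\ell_1$ distance. The other entries are sampled from their posteriors. The flat entries are then chosen uniformly among the solutions of
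\begin{equation}\label{eq:enc}
\mathbf M_{k,\tau}\cb_{k,\tau}=\boldsymbol d_{k,\tau}+\begin{bmatrix}0\\ \boldsymbol m_{k,\tau}\end{bmatrix}.
\end{equation}
If the flat columns of $\mathbf M_{k,\tau}$ do not have full row rank, the user takes any solution $\cb_{k,\tau}$ of~\eqref{eq:enc} instead. Finally, it inverts the transforms and sends the vectors $\mathbf U_{k,m}$ through its symbol mapping.

Let $u_k^n$ be the concatenation of the layers $(K+1)N,\ldots,T-KN$, padded with zeros. By~\eqref{eq:enc}, it determines the message. The rate is at least
\[
R_k-O(w/N+N^2/n)\ge R_k-n^{-1/5+\alpha}.
\]

\medskip
\noindent\textbf{Decoding.}
Let $\Bc$ satisfy~\eqref{eq:serve}, with $L=\dim\Bc\ge1$. Let the rows of $\Bs$ be a basis of $\Bc$, and put
\[
V=(U_1,\ldots,U_K)\Bs^{\mathsf T},\qquad
\Vb_\tau=[\cb_{1,\tau}\ \cdots\ \cb_{K,\tau}]\,\Bs^{\mathsf T}.
\]
The receiver knows the layers $\tau<(K+1)N$, which do not depend on the messages. It also knows $\mathbf H_{S,\tau}\cb_{k,\tau}$ for all $k\in S$ and $N\le\tau<T$. Hence it knows $\mathbf H_{S,\tau}\Vb_\tau$ modulo
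\[
J_S=\{v\in\Fq^L: vz^{\mathsf T}=0\text{ whenever }z\Bs\in\Bc_S\}.
\]
Note that $J_\Kc=0$. Passing from $\Cc$ to its annihilator $D$ turns~\eqref{eq:serve} into
\begin{equation}\label{eq:hg}
h(D):=H(V|Y,Q,V+D)\ \le\ g(D):=\sum_S\lambda_S\dim\frac{D+J_S}{J_S}
\qquad\text{for all }D\subseteq\Fq^L .
\end{equation}

The decoder uses \emph{lags} $\Delta_1,\ldots,\Delta_L\in[KN]$. These and the basis $\Bs$ are chosen in Lemma~\ref{lem:lags} below. For $a\in\mathbb Z$, put
\[
E_a=\Span\{\mathsf e_j:\Delta_j=a\},\qquad D_a=\Span\{\mathsf e_j:\Delta_j\le a\}.
\]
Decoding proceeds in stages $\sigma=N,\ldots,T-KN$. Before stage $\sigma$, coordinate $j$ of $\Vb_\tau$ is known for all $\tau<\sigma+\Delta_j$; this is true for $\sigma=N$. The stage finds coordinate $j$ of $\Vb_{\sigma+\Delta_j}$ for all $j$ simultaneously. Equivalently, it passes from $\Vb_{\sigma+a}+D_a$ to $\Vb_{\sigma+a}+D_{a-1}$ for every $a$.

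Call coordinate $j$ \emph{active} in block $m$ if $\sigma+\Delta_j-m\in[N]$. At most $LN$ blocks have an active coordinate. For such a block, let $Z_m\in\Fq^L$ hold the entries sought at this stage, with zeros in the inactive coordinates. Let $\Pi_m$ consist of the block's channel outputs, time-sharing symbols, transform, and previously known entries. The receiver computes the posterior of $Z_m$ given $\Pi_m$ under i.i.d.\ inputs. Let $\mathcal L_m$ be the affine hull of the values whose posterior is at least $\sqrt\delta$. The receiver solves for the $Z_m$ subject to two sets of affine constraints:
\begin{itemize}
\item $Z_m\in\mathcal L_m$ for every $m$;
\item $\mathbf H_{S,\sigma+a}\Vb_{\sigma+a}$ has its known value modulo $D_{a-1}+J_S$, for every $S$ and every $a\in\{\Delta_1,\ldots,\Delta_L\}$.
\end{itemize}
It declares an error unless the solution is unique. After the last stage it has $\Vb_\tau$ for all $\tau\le T-KN$, and hence the desired combinations.

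For each layer or stage, an encoder or the decoder computes $O(N)$ posteriors and solves a linear system of size $O(N)$. The total cost is $O(TN^3)=O(n^{9/5})$, which also covers the drawing of the code.

\medskip
\noindent\textbf{Analysis of the probability of error.}
The conditioning on full rank changes probabilities by $O(n\q^{-w})$, so we ignore it. In the \emph{ideal model}, all $\mathbf U_{k,m}$ are drawn from $p_{U_k|Q}$, independently of the transforms and matrices. We first compare the encoders with this model.

Apply Lemma~\ref{lem:polar} to the one-dimensional source $(U_k,Q)$. A position with $\zeta\le\delta$ has either $e(0)\le\delta$ or $d(\Fq)\le\delta$. In the first case its conditional entropy is $O(\sqrt\delta)$, by Fano's inequality. The $N$ conditional entropies sum to $NH(U_k|Q)$, so at least $NH(U_k|Q)-w$ positions fall under the second case. Each layer $N\le\tau<T$ contains every position once. By Markov's inequality, all these positions are flat in the ideal model, except with probability $N\sqrt\delta$.

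In the ideal model, the set of flat entries is independent of $\mathbf M_{k,\tau}$. When there are at least $NH(U_k|Q)-w$ of them, their columns have full row rank except with probability $\q^{-w}$. In that case the uniform dither makes the encoder's flat entries uniform and independent of the other entries. The conditional law of the layer is then within $N\sqrt\delta$ of the ideal one. Coupling the two models layer by layer, we find that the joint laws of $Q^n$, the transforms, the matrices, the inputs, and the outputs are within total variation distance
\begin{equation}\label{eq:tv}
O\big(n\sqrt\delta+n\q^{-w}\big).
\end{equation}

The decoder errs only if some stage fails when it is given the true earlier entries and the true parity values. It remains to bound the probability of this event for one stage in the ideal model. The following lemma, proved in Appendix~\ref{app:lemmas}, supplies the lags.

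\begin{lemma}[Choice of lags]\label{lem:lags}
Under~\eqref{eq:hg}, there are a basis of $\Bc$ and lags in $[KN]$ such that, in the ideal model, for every stage and every $F=\bigoplus_aF_a$ with subspaces $F_a\subseteq E_a$,
\[
\sum_mH(Z_m|\Pi_m,Z_m+F)\le1+N\sum_a\big(g(D_{a-1}+F_a)-g(D_{a-1})\big).
\]
A randomized algorithm finds them in $N^{O(K)}$ operations, with failure probability at most $e^{-n}$.
\end{lemma}

In block $m$, each coordinate is active, entirely known, or not yet begun. At most $2L$ such classifications with an active coordinate occur as $m$ varies. For each of them, let $\Ps$ be the source whose vector consists of the active coordinates of $V$ and whose side information is $Y$, $Q$, and the entirely known coordinates. Then $(Z_m,\Pi_m)$ is the source $\Ps_{\sv}$ with $s_j=\sigma-m+\Delta_j$. By Lemma~\ref{lem:polar}, all but $2LN^{1/2+\alpha}$ of the blocks have a subspace $\Lambda_m$, supported on the active coordinates, with
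\[
e(\Lambda_m)\le\delta,\qquad d(\Lambda_m)\le\delta .
\]
Call these blocks \emph{good}. For the other blocks, let $\Lambda_m$ be the span of the active $\mathsf e_j$. The subspaces $\Lambda_m$ are not random.

For a good block, the law of $(Z_m,\Pi_m)$ is within $\delta$ of a law invariant under $\Lambda_m$. Any guess of $Z_m$ from $(\Pi_m,Z_m+F)$ therefore succeeds with probability at most $\q^{-\dim(\Lambda_m\cap F)}+\delta$. Conditional entropy is at least minus the logarithm of the best guessing probability, so
\[
H(Z_m|\Pi_m,Z_m+F)\ge\dim(\Lambda_m\cap F)-O(\delta).
\]
Together with Lemma~\ref{lem:lags}, this gives
\begin{equation}\label{eq:count}
\sum_m\dim(\Lambda_m\cap F)\le N\sum_a\big(g(D_{a-1}+F_a)-g(D_{a-1})\big)+O(N^{1/2+\alpha}).
\end{equation}

The true $Z_m$ lies outside $\mathcal L_m$ with probability at most $\q^L\sqrt\delta$. For a good block, Markov's inequality shows that the posterior mass outside the most likely coset of $\Lambda_m$ is below $\sqrt\delta$, except with probability $\sqrt\delta$. Hence, except with probability $O(N\sqrt\delta)$, the true values solve the decoder's system and each $\mathcal L_m$ lies in one coset of $\Lambda_m$.

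A second solution then differs from the true one by a nonzero tuple $(z_m)$ with $z_m\in\Lambda_m$. Let $F_a$ be the span of the $E_a$-components of the $z_m$. For a given $F=\bigoplus_aF_a\ne0$, there are at most $\q^{\sum_m\dim(\Lambda_m\cap F)}$ such tuples. For a fixed tuple, each row of $\mathbf H_{S,\sigma+a}$ maps the difference in layer $\sigma+a$ to a uniform element of $F_a$, independently over rows, sets $S$, and layers. This element lies in $D_{a-1}+J_S$ with probability
\[
\q^{-\dim\left((D_{a-1}+F_a+J_S)/(D_{a-1}+J_S)\right)}.
\]
Counting the $w$ extra rows for $S=\Kc$, the tuple passes all the checks with probability at most
\[
\q^{-N\sum_a(g(D_{a-1}+F_a)-g(D_{a-1}))-w}.
\]
There are $O(1)$ choices of $F$. By~\eqref{eq:count}, some tuple passes with probability at most $\q^{-w+O(N^{1/2+\alpha})}\le\q^{-w/2}$.

Summing over the stages and adding~\eqref{eq:tv}, the average of $P_e$ is $O(n\sqrt\delta+n\q^{-w/2})$. This is at most $\exp(-n^\beta)$ for a suitable $\beta>0$ and all $n\ge n_0$, which proves the theorem. \hfill$\blacksquare$

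\section{Discussions}\label{sec:disc}

We have shown that the simultaneous-decoding rates for compute--forward do not require exhaustive search. The staircase and the lags turn the decoding problem into a sequence of linear systems, and random parity checks solve these systems under the same subspace inequalities that govern the original problem. All adaptation to the channel takes place at the receiver.

Three questions remain open. First, a block length of order $\epsilon^{-2}$ is needed even for one user on a channel of positive dispersion~\cite{PPV}, and we do not know whether polynomial-time codes can close the distance between the exponents $2$ and $5$. Second, our running time is dominated by Gaussian elimination, and structured parity checks might reduce it. Third, our constants grow with the field size, so the theorem does not give a polynomial gap for the continuous-input regions of~\cite{PLFNG}.

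\appendices

\section{Proof of Corollary~\ref{cor:joint}}\label{app:joint}

Take $Q$ constant. Put $\rho_k=H(U_k)-R_k\in[0,1]$ and $S(z)=\{k:\rho_k>z\}$. Let $\lambda_S$ be the length of the interval $\{z\ge0:S(z)=S\}$. Then $\sum_{S\ni k}\lambda_S=\rho_k$, so the design has rates $R_k$. It does not depend on the channel or on $\As$.

Suppose that the rates lie in $\Rj$, and let $\Bs$, $\Cc$, and $\Bs'$ be as in~\eqref{eq:old}. Choose a column basis $\Tc$ of $\Bs'$ greedily, in order of increasing $\rho_k$. For every $z$, the columns outside $S(z)$ form an initial segment of this order, so they have rank $|\Tc\setminus S(z)|$. The vectors of $\Span(\Bs')$ supported on $S(z)$ therefore form a space of dimension $|\Tc\cap S(z)|$. This space lies in $\Bc_{S(z)}$ and meets $\Cc$ only in $0$. Hence
\[
\sum_S\lambda_S\dim\frac{\Bc_S+\Cc}{\Cc}\ge\int_0^\infty|\Tc\cap S(z)|\,dz=\sum_{k\in\Tc}\rho_k>H(W_\Bc|Y,W_\Cc).
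\]
For $\Cc=\Bc$, both sides of~\eqref{eq:serve} vanish. The claim on the block length follows by taking $\alpha=1/5-1/\mu$. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:univ}}\label{app:univ}

We use the approximation argument of~\cite{BBT}. Replace $\lambda_\Kc$ by $\min\{1,\lambda_\Kc+1/n\}$, which lowers each rate by at most $1/n$. Given a channel $p$, form $p'$ by rounding each transition probability up to a multiple of $n^{-2}$, except for a largest one in each row, which absorbs the difference. Then $p\le(1+O(n^{-2}))p'$ entrywise, and the entropies in~\eqref{eq:serve} change by $O(n^{-2}\log n)$. Here the constants depend on the alphabets.

For $\Cc\ne\Bc$, either the right side of~\eqref{eq:serve} has grown by at least $1/n$, or $\lambda_\Kc=1$ and the inequality holds trivially. So if the old design serves $(p,\As)$, the new one serves $(p',\As)$. There are only polynomially many pairs $(p',\As)$. By Theorem~\ref{thm:main}, some realization of the encoders makes the sum of $P_e$ over the served pairs at most $n^{O(1)}\exp(-n^\beta)$. Using the decoder for $p'$ on $p$ multiplies $P_e$ by at most $(1+O(n^{-2}))^n\le2$. \hfill$\blacksquare$

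\section{Proof of Lemmas~\ref{lem:polar} and~\ref{lem:lags}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:polar}}

In this subsection, implied constants depend only on $\q$ and $K$, and $\ell$ is large. We first study one kernel $G$ acting on $\Vb\in\Fq^{\ell\times L}$. For $\ib\in[\ell]^L$, call the entries $(G\Vb)_{s,j}$ with $s<i_j$ the \emph{past}, and those with $s=i_j$ the \emph{present}. The past reveals row $s$ of $G\Vb$ modulo
\[
I_s(\ib)=\{v\in\Fq^L:v_j=0\text{ whenever }s<i_j\}.
\]
For a subspace $D$, define
\[
D^{\ib}=\big\{(z_{i_j,j})_{j=1}^L:\ z_s\in D\cap I_s(\ib)\text{ for all }s\in[\ell]\big\}.
\]
We use two observations.
\begin{itemize}
\item[(O1)] The array $\Vb+D$, the matrix $G$, and the past determine row $s$ of $G\Vb$ modulo $D\cap I_s(\ib)$. Hence they determine the present modulo $D^{\ib}$.
\item[(O2)] If a pmf is within $\ell_1$ distance $\eta$ of a real function that is invariant under translation by $D$, then $d(D)\le2\eta$. This holds because averaging over $D$ is a contraction that fixes that function.
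\end{itemize}

\begin{lemma}\label{lem:near}
Let $\zeta=\zeta(\Ps)\le1/\ell$. Then $\zeta(\Ps_{\ib})\le4\ell\zeta$ for every $\ib\in[\ell]^L$. If $\ell_0\le i_j<\ell-\ell_0$ for all $j$, then $\zeta(\Ps_{\ib})\le2(\ell\zeta)^2$.
\end{lemma}

\begin{IEEEproof}
Let $D$ attain $\zeta$. We bound $e(D^{\ib})$ and $d(D^{\ib})$ for $\Ps_{\ib}$.

Estimating each row of $\Vb+D$ separately and applying (O1) gives $e(D^{\ib})\le\ell\zeta$. If all $i_j\ge\ell_0$, the first $\ell_0$ rows of $G\Vb$ are known. By (K1), they locate and correct a single wrong row. Thus $e(D^{\ib})\le(\ell\zeta)^2$.

Next, write $\Ps=\Ps^D+(\Ps-\Ps^D)$ and expand the $\ell$-fold product. Call the number of factors $\Ps-\Ps^D$ in a term its \emph{order}. The terms of order at least one have total norm at most $(1+\zeta)^\ell-1\le2\ell\zeta$. Those of order at least two have total norm at most $(1+\zeta)^\ell-1-\ell\zeta\le(\ell\zeta)^2$.

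Fix $G$ and $z'\in D^{\ib}$, arising from rows $(z_s)$. The matrix $\mathbf E=G^{-1}(z_s)_{s\in[\ell]}$ has all its rows in $D$. Adding $\mathbf E$ to $\Vb$ fixes the past and adds $z'$ to the present. The term of order zero is invariant under this translation, so its image is invariant under $D^{\ib}$. By (O2), $d(D^{\ib})\le4\ell\zeta$.

Now suppose that all $i_j<\ell-\ell_0$, and consider the term of order one whose exceptional factor is in row $r$. By (K2), there is a column vector $u$ with $u_r=1$ that is annihilated by the first $\ell-\ell_0$ rows of $G$. Let $\mathbf E_r$ be row $r$ of $\mathbf E$. The matrix $\mathbf E-u\mathbf E_r$ has its rows in $D$, has row $r$ equal to zero, and acts on the past and present as $\mathbf E$ does. So the image of this term is also invariant under $D^{\ib}$, and (O2) gives $d(D^{\ib})\le2(\ell\zeta)^2$.
\end{IEEEproof}

\begin{lemma}\label{lem:far}
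For every source $\Ps$ and every $\ab\in\mathbb Z^L$, all but $O(\sqrt\ell\ln^2\ell)$ values of $i\in[\ell]$ satisfy $\zeta(\Ps_{i+\ab})\le\exp(-2\ln^3\ell)$, where $i+\ab$ is taken modulo $\ell$.
\end{lemma}

\begin{IEEEproof}
Put $\omega=\sqrt\ell\ln^2\ell$, $h(D)=H(V|Y,V+D)$, and
\[
\gamma_{\ib}(D)=\sum_{s\in[\ell]}\dim\frac{D+I_s(\ib)}{I_s(\ib)},\qquad
\psi_{\ib}(D)=\ell h(D)-\gamma_{\ib}(D).
\]
Let $\ib^+$ be $\ib$ with every component raised by one, without reduction modulo $\ell$. We have $I_0(\ib^+)=0$, $I_s(\ib^+)=I_{s-1}(\ib)$ for $s\ge1$, and $I_{\ell-1}(\ib)=\Fq^L$. Therefore
\begin{equation}\label{eq:plus}
\gamma_{\ib^+}(D)=\gamma_{\ib}(D)+\dim D .
\end{equation}
The set $[\ell]$ splits into at most $L+1$ intervals on which no component of $\ib=i+\ab$ wraps around. On each interval, and for each pair $D'\subsetneq D''$, the difference $\psi_{\ib}(D'')-\psi_{\ib}(D')$ falls by at least one per step. Discard the $O(\omega)$ values of $i$ at which some such difference lies in $[-\omega,\omega]$. For any other $i$, a maximizer $D^*$ of $\psi_{\ib}$ satisfies
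\begin{equation}\label{eq:gap}
\psi_{\ib}(D)<\psi_{\ib}(D^*)-\omega\qquad\text{whenever }D\subsetneq D^*\text{ or }D\supsetneq D^* .
\end{equation}

We bound $e$ and $d$ for $\Ps_{\ib}$ at the subspace $(D^*)^{\ib}$. Both are averages over $G$. At the cost of a factor $5$, we may therefore let $G$ be uniform over all $\ell\times\ell$ matrices.

Call $(\vb,y^\ell)$ \emph{typical} for a pair $D'\subsetneq D''$ if
\[
\big|-\log p(\vb+D'\,|\,y^\ell,\vb+D'')-\ell\big(h(D'')-h(D')\big)\big|\le\omega/2 .
\]
This depends on $\vb$ only through $\vb+D'$. The first term is a sum of $\ell$ i.i.d.\ nonnegative variables, each with mean $h(D'')-h(D')$ and each exceeding $z$ with probability at most $\q^{L-z}$. By Bernstein's inequality, $(\Vb,Y^\ell)$ is typical for all pairs except with probability $\exp(-\Omega(\ln^4\ell))$, uniformly in $\Ps$.

\emph{Bound on $e$.} The past gives row $s$ of $G\Vb$ modulo $D^*+I_s(\ib)$, for every $s$. Search for an array $\vb+D^*$ that agrees with these values and is typical for all pairs $D^*\subsetneq D$. A wrong candidate differs from $\Vb+D^*$ by an array whose rows span $D/D^*$ for some $D\supsetneq D^*$. It agrees with $\Vb$ modulo $D$, so typicality allows at most $\q^{\ell(h(D)-h(D^*))+\omega/2}$ such candidates. The rows of $G$ times the difference are independent and uniform on $D/D^*$. Each candidate thus survives with probability $\q^{-\gamma_{\ib}(D)+\gamma_{\ib}(D^*)}$. By~\eqref{eq:gap} and (O1),
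\[
e\big((D^*)^{\ib}\big)\le\exp(-\Omega(\ln^4\ell))+O(\q^{-\omega/2}).
\]

\emph{Bound on $d$.} Fix $Y^\ell$ and $\Vb+D^*$. Let $\pi$ be the conditional law of $\Vb$, restricted to the arrays that are typical for all pairs $D\subsetneq D^*$, and let $|\pi|$ be its mass. The past and present together are the rows of $G\Vb$ modulo $I_s(\ib^+)$. For fixed $G$, they range within one coset of the group
\[
\mathcal G=\bigoplus_{s\in[\ell]}\big(D^*+I_s(\ib^+)\big)/I_s(\ib^+),\qquad|\mathcal G|=\q^{\gamma_{\ib^+}(D^*)} .
\]
Let $\pi_G$ be the image of $\pi$, and let $\bar\pi_G$ be the uniform measure of mass $|\pi|$ on that coset.

Two arrays whose difference has row space $D$ have the same image with probability $\q^{-\gamma_{\ib^+}(D)}$. The $\pi\otimes\pi$ mass of such pairs is at most $|\pi|^2$ for $D=D^*$. By typicality, it is at most $\q^{-\ell(h(D^*)-h(D))+\omega/2}$ for $D\subsetneq D^*$. The Cauchy--Schwarz inequality, \eqref{eq:plus}, and~\eqref{eq:gap} now give
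\[
\mathsf E_G\|\pi_G-\bar\pi_G\|_1^2\le|\mathcal G|\,\mathsf E_G\|\pi_G\|_2^2-|\pi|^2
\le\sum_{D\subsetneq D^*}\q^{\psi_{\ib}(D)-\psi_{\ib}(D^*)+L+\omega/2}=O(\q^{-\omega/2}).
\]
The group $\mathcal G$ contains every translation that fixes the past and adds an element of $(D^*)^{\ib}$ to the present, so $\bar\pi_G$ is invariant under these translations. Average over $Y^\ell$ and $\Vb+D^*$, restore the atypical mass, and apply (O2). This yields
\[
d\big((D^*)^{\ib}\big)\le\exp(-\Omega(\ln^4\ell))+O(\q^{-\omega/4}).
\]
Both bounds are below $\exp(-2\ln^3\ell)$ for large $\ell$.
\end{IEEEproof}

We combine the two lemmas through the function
\[
\phi(\Ps)=\min\Big\{1,\Big(\frac{\ln^3\ell}{\ln(1/\zeta(\Ps))}\Big)^{3\ln\ell}\Big\},
\]
which is taken to be $0$ when $\zeta(\Ps)=0$. We claim that, for every $\Ps$ and $\ab$,
\begin{equation}\label{eq:onestep}
\sum_{i\in[\ell]}\phi(\Ps_{i+\ab})\le O(\sqrt\ell\ln^2\ell)\,\phi(\Ps).
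\end{equation}
If $\phi(\Ps)=1$, then by Lemma~\ref{lem:far} all but $O(\sqrt\ell\ln^2\ell)$ terms are at most $2^{-3\ln\ell}\le1/\ell$, and~\eqref{eq:onestep} follows. If $\phi(\Ps)<1$, then $y=\ln(1/\zeta(\Ps))>\ln^3\ell$, and Lemma~\ref{lem:near} applies. Every term has $\ln(1/\zeta)\ge y-\ln(4\ell)$, and so is at most $2\phi(\Ps)$ for large $\ell$. All but $2L\ell_0$ terms have $\ln(1/\zeta)\ge2y-\ln(2\ell^2)\ge3y/2$, and so are at most $(3/2)^{-3\ln\ell}\phi(\Ps)\le\phi(\Ps)/\ell$. This proves~\eqref{eq:onestep}.

Fix $\ell$ so large that $2^K$ times the factor in~\eqref{eq:onestep} is at most $\ell^{(1+\alpha)/2}$. We show by induction on $t$ that, for all $\Ps$ and $\ab$,
\begin{equation}\label{eq:manysteps}
\sum_{s\in[N]}\phi(\Ps_{s+\ab})\le N^{(1+\alpha)/2}\phi(\Ps).
\end{equation}
This is clear for $t=0$. For $t\ge1$, write $s=iN/\ell+s'$ and $a_j=b_jN/\ell+a_j'$ with $s',a_j'\in[N/\ell]$. The leading digits of $s+\ab$ are $i+\boldsymbol b+\boldsymbol\xi$ modulo $\ell$, for a carry vector $\boldsymbol\xi\in\{0,1\}^L$. The remainders are $s'+\ab'$ modulo $N/\ell$. Using~\eqref{eq:rec} and summing over all possible carries,
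\[
\sum_{s\in[N]}\phi(\Ps_{s+\ab})\le\sum_{\boldsymbol\xi\in\{0,1\}^L}\ \sum_{i\in[\ell]}\ \sum_{s'\in[N/\ell]}\phi\big((\Ps_{i+\boldsymbol b+\boldsymbol\xi})_{s'+\ab'}\big).
\]
The induction hypothesis and~\eqref{eq:onestep} give~\eqref{eq:manysteps}.

Finally, set $\beta_0=\alpha/(6\ln\ell)$. A source with $\zeta>\exp(-N^{\beta_0})$ has $\phi\ge N^{-\alpha/2}$. By~\eqref{eq:manysteps}, this occurs for at most $N^{1/2+\alpha}$ values of $s$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:lags}}

Start with any basis of $\Bc$, and put $\tilde g(D)=\min\{g(D),h(\Fq^L)\}$. Both $g$ and $h$ are nondecreasing and vanish at $0$. By~\eqref{eq:hg}, we have $h\le\tilde g$, with equality at $0$ and at $\Fq^L$. Also,
\begin{equation}\label{eq:incr}
\tilde g(D'')-\tilde g(D')\le g(D'')-g(D')\qquad\text{for }D'\subseteq D''.
\end{equation}

A \emph{profile} is a nondecreasing sequence $\mathbf D=(D_a)_{a\in\mathbb Z}$ of subspaces that equals $0$ for all sufficiently negative $a$ and $\Fq^L$ for all sufficiently large $a$. Let $(\Vb,Y^N,Q^N,\Gamma)$ describe one block of the ideal model, and let $(\Gamma\Vb)_s$ denote row $s$. Define the potential
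\begin{equation}\label{eq:pot}
f(\mathbf D)=\sum_{m\in\mathbb Z}\Big[H\Big(\Vb\,\Big|\,Y^N,Q^N,\Gamma,\big((\Gamma\Vb)_s+D_{m+s}\big)_{s\in[N]}\Big)-\sum_{s\in[N]}\tilde g(D_{m+s})\Big].
\end{equation}
Term $m$ depends only on the window $D_m,\ldots,D_{m+N-1}$. If the window is constant and equal to $D$, then, since $\Gamma$ is invertible, the term is $N(h(D)-\tilde g(D))\le0$. It vanishes for $D=0$ and $D=\Fq^L$. So~\eqref{eq:pot} is a finite sum, and it is invariant under shifts of the profile.

Suppose that a subspace other than $0$ and $\Fq^L$ occurs at least $N$ times in $\mathbf D$. Deleting one occurrence removes one constant window and leaves the other windows unchanged, so it does not decrease $f$. Up to shifts, there are only $O(N^{L-1})$ profiles in which every such subspace occurs fewer than $N$ times. Hence $f$ attains its maximum over all profiles at one of these. Let $\mathbf D$ be one of them whose potential is within $1$ of the maximum, shifted so that $D_{-1}=0\ne D_0$.

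Change the basis of $\Bc$ so that each $D_a$ is spanned by standard basis vectors. This acts on the columns of $\Vb$ and commutes with $\Gamma$. Let $\Delta_j=\min\{a:\mathsf e_j\in D_a\}$. Then $0\le\Delta_j\le(L-1)(N-1)<KN$, and $D_a$ is the subspace defined from these lags in Section~\ref{sec:proof}.

Given $F_a\subseteq E_a$, consider the two profiles
\[
\mathbf D'=(D_{a-1}+F_a)_{a\in\mathbb Z},\qquad\mathbf D''=(D_{a-1})_{a\in\mathbb Z}.
\]
Since $\mathbf D''$ is a shift of $\mathbf D$, we have $f(\mathbf D')-f(\mathbf D'')\le1$. At stage $\sigma$, identify block $m$ with term $m-\sigma$ of~\eqref{eq:pot}. The conditioning in this term is $(\Pi_m,Z_m+F)$ for $\mathbf D'$ and $(\Pi_m,Z_m)$ for $\mathbf D''$. Terms with no active coordinate are the same for the two profiles. Each index $a$ lies in $N$ windows, so
\[
f(\mathbf D')-f(\mathbf D'')=\sum_mH(Z_m|\Pi_m,Z_m+F)-N\sum_a\big(\tilde g(D_{a-1}+F_a)-\tilde g(D_{a-1})\big).
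\]
With~\eqref{eq:incr}, this is the inequality of the lemma.

To find $\mathbf D$, it suffices to estimate $f$ to within $1/2$ for each of the $O(N^{L-1})$ candidates. In a basis adapted to the candidate, the conditioning in each of the $O(N)$ nonzero terms of~\eqref{eq:pot} reveals a prefix of every column of $\Gamma\Vb$. By the chain rule, the entropy in that term equals $Nh(\Fq^L)$ minus at most $LN$ conditional entropies of single entries given prefixes. Each of these is the mean of a posterior entropy in $[0,1]$, which can be sampled in $O(N\log N)$ operations by~\eqref{eq:rec}. By Hoeffding's inequality, $O(nN^4)$ samples for each mean give the required accuracy for all candidates, except with probability $e^{-n}$. Since $n=O(N^{5/2})$, the total cost is $N^{O(K)}$. \hfill$\blacksquare$

\end{document}
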